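# Quadratic Certificates and the Limits of Global Sensitivity Analysis for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAP instantiation is robust if it survives all simultaneous perturbations of the factors up to a given level. This can be decided efficiently on graphs of small treewidth. We ask how much robustness can be verified when the graph is unrestricted, and study a single test: bound each perturbed log-factor by a quadratic form, and check that the sum is negative definite.

Fix any regular family of positive factors (bounded arity, domain size and log-ratios, and uniformly growing perturbations). Let $\sigma(\epsilon)$ be the level up to which the test certifies every model that is robust at level $\epsilon$. Below $\sigma(\epsilon)$, a randomized algorithm returns in nearly linear time either a certificate or an instantiation that refutes robustness slightly above $\epsilon$. Above $\sigma(\epsilon)$, assuming Unique Games hardness and $\mathrm{NP}\ne\mathrm{coNP}$, no system of polynomial-size certificates covers all these models. For attractive Boolean factors of arity $r\ge2$ with relative perturbations, we find $\sigma(\epsilon)=\epsilon/r$. MAP inference is tractable for these factors, yet under Unique Games hardness it is NP-hard to approximate the critical perturbation within any constant factor below $r$.

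## 1 Introduction

The numbers in a *probabilistic graphical model* (PGM) are estimates, so a user of its *maximum a posteriori* (MAP) instantiation needs to know whether other plausible numbers would give the same answer. De Bock, de Campos and Antonucci [8] formulated this as a problem of *global sensitivity analysis* (SA), in which all the factors move at once. Earlier work had varied one parameter at a time [7]. They reduced the problem to a second best MAP inference and defined the *critical perturbation threshold* $\epsilon^*$, at which the MAP instantiation ceases to be robust.

Their method takes time exponential in the treewidth. Many models have large treewidth, and their MAP instantiations are computed by graph cuts, relaxations or local search. For these models we would accept some loss: if the instantiation is robust at level $\epsilon$, a proof of robustness at a lower level $\epsilon_0$ is still useful. This paper is about the smallest loss that efficient methods can achieve.

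Two distinctions help to place the question. The first is between *approximate* and *exact* optimality. For approximate optimality there is a general theory. Raghavendra [19] showed that, under Unique Games hardness, one semidefinite program gives the best approximation for every constraint satisfaction problem. Generic rounding procedures [20] and fast solvers [21] followed. These results allow an error proportional to the size of the model. Robustness allows none, since it fails as soon as one competitor wins, however few variables that competitor changes. Objectives with this feature were studied by Bhaskara et al. [3], whose evidence against constant-factor approximations came from an average-case assumption and from a ratio variant of Unique Games.

The second distinction is between results for *particular* and for *arbitrary* factors. Robustness is closely related to the stability of Bilu and Linial [5]. Convex relaxations are exact on sufficiently stable instances of Max Cut and Multiway Cut [1, 16] and of Potts models [14]. Lower bounds are also known, for example by a reduction from Sparsest Cut to stable Max Cut [16]. Each of these results needs a rounding scheme or a reduction made for the problem at hand. We know of no earlier theorem that identifies the best certification method for general factors and perturbations.

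The method that we study is easy to illustrate.

**Example 1.** *Take three variables with values in $\{0,1\}$ and six factors, with logarithms*
$$-x_1,\quad -x_2,\quad -x_3,\quad 1.6\,x_1x_2,\quad 1.6\,x_2x_3,\quad -1.6\,x_1x_3 .$$
*The MAP instantiation is $000$. The usual linear relaxation cannot prove this, since it has a half-integral solution of value $0.1$. Let every entry of every log-factor move by at most $\epsilon/2$. A competitor then gains up to $\epsilon$ in each factor whose arguments it changes. Its log-probability exceeds that of $000$ by at most*
$$(2.5\epsilon-0.2)(x_1^2+x_2^2+x_3^2)-(0.8-0.5\epsilon)(x_1-x_2+x_3)^2 .$$
*This form is negative definite for $\epsilon<0.08$. At $\epsilon=0.08$ the instantiation $110$ can tie with $000$, so $\epsilon^*=0.08$.*

Our main result is that, for every regular family of factors, no efficiently checkable argument has a better worst-case guarantee than arguments of this kind. This assumes Unique Games hardness and $\mathrm{NP}\neq\mathrm{coNP}$. Without any complexity assumption, the guarantee can be approached in randomized nearly linear time, by an algorithm that exhibits a competitor whenever it finds no certificate.

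The proofs build on [19, 20] and add two steps that remove the additive error. The algorithm isolates a single scale of a fractional competitor, so that its errors become proportional to the size of the competitor it returns. The lower bound shows that the small competitors, which an approximate analysis cannot exclude, are all eliminated by observing a small part of the model.

Section 2 defines the certificates. Section 3 states the algorithmic result and the lower bound, Section 4 applies them, and Section 5 concludes. The proofs of the theorems follow the references.

## 2 MAP Robustness and its Certificates

All variables take values in a finite set $D$ with $q\ge2$ elements. A *perturbed factor* is an increasing collection $(\psi^\epsilon)_{\epsilon\in[0,1]}$ of compact sets of strictly positive factors with the same arguments, where $\psi^0=\{\phi\}$. A *family* $\Gamma$ is a finite or infinite set of perturbed factors of arity at most $r$.

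A *query* over $\Gamma$ consists of:

- $m$ members of $\Gamma$, with repetitions allowed, each applied to a tuple of distinct variables;
- a candidate instantiation $\tilde x$;
- a possibly empty set of variables that are observed at their values in $\tilde x$.

The other variables are *free*. Let $I_k$ be the set of free variables of factor $k$. We assume that each free variable $i$ belongs to $\deg(i)\ge1$ factors. Instantiations always agree with the observations, and to *observe* further variables means to fix them at their values in $\tilde x$.

The query is *robust at level $\epsilon$* if $\tilde x$ is the unique MAP instantiation for every choice of factors $\phi'_k\in\psi_k^\epsilon$. The supremum of these levels is $\epsilon^*$, with $\sup\emptyset:=0$. Put
$$b_k^\epsilon(x):=\max_{\phi'\in\psi_k^\epsilon}\log\frac{\phi'(x)}{\phi'(\tilde x)},\qquad B^\epsilon(x):=\sum_{k=1}^m b_k^\epsilon(x). \tag{1}$$
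The function $b_k^\epsilon$ depends only on $x_{I_k}$, vanishes at $\tilde x$ and is nondecreasing in $\epsilon$. A *witness at level $\epsilon$* is an instantiation $x\ne\tilde x$ with $B^\epsilon(x)\ge0$. As shown in [8, Theorem 2], a query is robust exactly when it has no witness. Given a witness, the maximizers in (1) form a perturbation under which it is at least as probable as $\tilde x$.

The *support* of $x$ is the set of variables where it differs from $\tilde x$, and $|x|_k$ is the number of these in $I_k$. The *volume* of a set of free variables is the sum of their degrees. Thus the support of $x$ has volume $\operatorname{vol}(x)=\sum_k|x|_k$.

Let $z(x)$ be the vector of indicators $\mathbf 1[x_i=a]$, indexed by the pairs $(i,a)$ with $i$ free and $a\ne\tilde x_i$. Its restriction $z_k(x)$ to $i\in I_k$ has at most $s:=r(q-1)$ entries. For a matrix $Y$ indexed by these pairs, $Y_k$ is the corresponding principal submatrix. Local matrices are padded with zeros when they are added.

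A *quadratic certificate at level $\epsilon$* is a list of symmetric matrices $Q_1,\dots,Q_m$ such that
$$b_k^\epsilon(x)\le z_k(x)^\top Q_k\,z_k(x)\quad\text{for all $k$ and $x$},\qquad\text{and}\qquad\sum_kQ_k\prec0. \tag{QC}$$
The first condition is checked factor by factor, and the second is an eigenvalue computation. Quadratic reformulations in this spirit are familiar from 0–1 programming [4]. A certificate at one level is also a certificate at every lower level.

The obstructions to (QC) are fractional competitors. For a nonnegative measure $\mu_k$ on $D^{I_k}$, let
$$M(\mu_k):=\sum_x\mu_k(x)\,z_k(x)z_k(x)^\top .$$
Mass at $\tilde x$ has no effect and is disregarded. A *pseudo-deviation* is a matrix $Y\succeq0$ together with nonnegative measures $\mu_k$ such that $Y_k=M(\mu_k)$ for all $k$. Its *value at level $\epsilon$* is $\sum_k\langle\mu_k,b_k^\epsilon\rangle$. We write $\operatorname{vol}(Y):=\sum_k\operatorname{tr}Y_k$.

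**Theorem 1.** *A query with a quadratic certificate at level $\epsilon$ is robust at level $\epsilon$. Such a certificate exists if and only if every pseudo-deviation with $Y\ne0$ has negative value at level $\epsilon$.*

Pseudo-deviations are a homogeneous version of the *basic semidefinite relaxation* of [19]. That relaxation optimizes over local mass functions whose second moments fit into one positive semidefinite matrix. Each of its solutions restricts to a pseudo-deviation, whose value at level $0$ is the objective of the solution minus that of $\tilde x$.

## 3 Efficient Robustness Verification on Arbitrary Graphs

The *certification curve* of a family $\Gamma$ is
$$\sigma(\epsilon):=\sup\{\epsilon_0\in[0,\epsilon]:\text{every query over $\Gamma$ that is robust at level $\epsilon$ satisfies (QC) at level $\epsilon_0$}\}.$$
It is nondecreasing, and its definition does not involve computation.

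We call $\Gamma$ *regular* if the following hold uniformly over its members and over $\tilde x$.

- **(R1)** There is an $H\ge1$ such that $|b_k^\epsilon(x)|\le H$ for all $\epsilon$ and $x$.
- **(R2)** For all $\epsilon<\epsilon'$ there is a $\kappa>0$ such that $b_k^{\epsilon'}(x)\ge b_k^\epsilon(x)+\kappa|x|_k$ for all $x$.

Section 4.1 checks these conditions for the perturbations used in [8].

### 3.1 Verification Below the Curve

We count arithmetic operations and take the local tables (1) as given. Constants depend on $\Gamma$ and on the levels, but not on the graph. "With high probability" means with error probability at most $(m+1)^{-c}$, for any constant $c$ fixed in advance.

**Theorem 2.** *Let $\Gamma$ be regular, $0\le\epsilon_0<\sigma(\epsilon)$ and $\epsilon<\epsilon_1\le1$. There is a randomized algorithm that, on any query over $\Gamma$, uses $O(m\log^3m)$ operations and with high probability returns either a quadratic certificate at level $\epsilon_0$ or a witness at level $\epsilon_1$.*

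The candidate need not be a MAP instantiation, so it may come from a heuristic. For regular $\Gamma$ with $\sigma(\epsilon)>0$, the MAP instantiation of a model that is robust at level $\epsilon$ can also be found in polynomial time. Indeed, by Theorem 1 and (R2), there is a constant $\kappa>0$ such that every pseudo-deviation has value at most $-\kappa\operatorname{vol}(Y)$ at level $0$. A solution of the basic semidefinite relaxation within $\kappa/3$ of the optimum therefore gives probability at least $2/3$ to each $\tilde x_i$.

### 3.2 Hardness Above the Curve

A *unique game* is a bipartite multigraph with sides $U$ and $V$, with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. Our lower bounds use the following statement.

**(UG)** *For every $\delta>0$ there are an $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$ that maps satisfiable formulas to games of value at least $1-\delta$, and unsatisfiable formulas to games of value at most $\delta$.*

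This is Khot's Unique Games Conjecture [11]. A proof was released in 2026 [18]. We keep it as a named assumption so that its use is visible. As usual, all the vertices of $U$ may be taken to have the same degree [13].

Call a pair $\epsilon_0\le\epsilon$ a *gap* of $\Gamma$ if some query over $\Gamma$ is robust at level $\epsilon$ and has a pseudo-deviation of positive value at level $\epsilon_0$. A single such query makes the whole family hard.

**Theorem 3.** *Assume (UG), and let $(\epsilon_0,\epsilon)$ be a gap of a family $\Gamma$, which need not be regular. There is an $\alpha'>0$ such that, for every $\zeta'>0$, some polynomial-time reduction maps 3SAT formulas to queries over a finite subfamily of $\Gamma$ with the following properties.*

1. *If the formula is satisfiable then, after any set of volume at most $\alpha'm$ is observed, there is still an $x$ with $B^{\epsilon_0}(x)>0$.*
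2. *If the formula is unsatisfiable, then any witnesses at level $\epsilon$ with pairwise disjoint supports have total volume at most $\zeta'm$. In particular, observing some set of volume at most $\zeta'm$ makes the query robust at level $\epsilon$.*

**Theorem 4.** *If $\Gamma$ is regular and $\sigma(\epsilon)<\epsilon_0\le\epsilon$, then $(\epsilon_0,\epsilon)$ is a gap. Assuming (UG), the following hold for every gap $(\epsilon_0,\epsilon)$ of any family.*

1. *Unless $\mathrm{NP}=\mathrm{coNP}$, no set of queries in $\mathrm{NP}$ contains all those that are robust at level $\epsilon$ and only ones that are robust at level $\epsilon_0$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always either returns a witness at level $\epsilon$ or correctly declares robustness at level $\epsilon_0$. The same holds for bounded-error randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

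Part 1 covers every deterministic polynomial-time test and every proof system with polynomial-size, efficiently checkable proofs, however long those proofs take to find. For a regular family, and under the stated assumptions, Theorems 2 and 4 settle all pairs of levels except those on the graph of $\sigma$, with its jumps filled in.

They also imply a collapse of running times. Suppose that, for the queries over a regular family, $\epsilon^*$ can be approximated to every constant additive accuracy in deterministic polynomial time. Under (UG) and $\mathrm{NP}\ne\mathrm{coNP}$, Theorem 4 forces $\sigma(\epsilon)=\epsilon$. Running Theorem 2 on a finite grid of levels then gives the same accuracies in randomized nearly linear time.

### 3.3 Locating the Fragile Part of a Model

The authors of [8] ask what characterizes the cases in which robustness fails. One way to answer is to identify variables whose confirmation would restore it. Let $F^\epsilon$ be the least volume of a set whose observation makes the query robust at level $\epsilon$.

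**Corollary 1.** *In the setting of Theorem 2, let $\epsilon_1<\epsilon_2\le1$. In randomized polynomial time one can find a set $P$ of volume $O(F^{\epsilon_2})$, together with a quadratic certificate at level $\epsilon_0$ for the query with $P$ observed. If instead $(\epsilon_0,\epsilon)$ is a gap and (UG) holds, then it is NP-hard to find a set of volume $O(F^\epsilon)$ whose observation gives robustness at level $\epsilon_0$.*

*Proof.* Run the algorithm, observe the support of the returned witness, and repeat until a certificate appears. Let $P$ be the union of these disjoint supports, and let $P^*$ attain $F^{\epsilon_2}$. By (R2), each returned witness $x$, with support $S$, has $B^{\epsilon_2}(x)\ge\kappa\operatorname{vol}(S)$. Resetting $x$ to $\tilde x$ on $P^*$ makes this quantity nonpositive and changes it by at most $2H\operatorname{vol}(S\cap P^*)$. Summing gives $\operatorname{vol}(P)\le(2H/\kappa)F^{\epsilon_2}$. The hardness follows from Theorem 3, since $\alpha'/\zeta'$ can be any constant. $\square$

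## 4 Global SA in Specific Families

### 4.1 Markov Random Fields and Bayesian Networks

Consider factors with entries in $[1,K]$ under the rectangular perturbation of [8], in which each entry moves by at most $\epsilon\Delta$, with $0<\Delta<1$. When $x_{I_k}\ne\tilde x_{I_k}$,
$$b_k^\epsilon(x)=\log\frac{\phi_k(x)+\epsilon\Delta}{\phi_k(\tilde x)-\epsilon\Delta}.$$
This is bounded, and its derivative in $\epsilon$ is at least $\Delta/(K+1)$. Hence every family of such factors is regular.

Next, take conditional probability tables whose entries are bounded away from zero, and contaminate them with weight $\epsilon/2$. The ratio inside the logarithm becomes $(\phi_k(x)+t)/\phi_k(\tilde x)$ with $t=\epsilon/(2-\epsilon)$, so these families are regular too. Theorem 2 therefore applies to Bayesian networks built from them.

The queries of Theorem 3 need not have one table per variable. They are Bayesian networks when the factors are likelihoods of observed findings whose parents are roots with uniform, unperturbed priors. For these two-layer diagnostic networks both bounds apply.

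### 4.2 Attractive Models

On graphs of small treewidth, robustness costs little more than MAP inference [8]. This does not extend to models that are tractable because of their factors. Let $D=\{0,1\}$, and let $\Gamma_r$ consist of all positive factors of arity at most $r$ with supermodular logarithm, under the *relative* perturbation
$$\psi^\epsilon=\{\phi':|\log\phi'-\log\phi|\le\epsilon/2\text{ entrywise}\}.$$
MAP inference is then a submodular minimization [15], and a graph cut when $r=2$.

**Theorem 5.** *For $r\ge2$, the family $\Gamma_r$ has $\sigma(\epsilon)=\epsilon/r$. For rational log-factors, the threshold $\epsilon^*$ of the MAP instantiation can be approximated within a factor $r$ in polynomial time. Assuming (UG), approximating it within any smaller constant factor is NP-hard.*

### 4.3 Stable Instances

Fix a finite set of integer-valued cost functions, and consider minimizing sums of them, with some variables possibly fixed. An instance is *$\gamma$-stable* [5] if one assignment remains the unique optimum whenever the terms are multiplied by arbitrary numbers in $[1,\gamma]$. A *robust algorithm* [16] solves all $\gamma$-stable instances. It may abstain on the others, but never returns a suboptimal assignment.

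**Corollary 2.** *Assume (UG) and $\mathrm{NP}\ne\mathrm{coNP}$. For every such set of cost functions and every $\gamma\ge1$, the optima of all $\gamma$-stable instances have polynomial-size, efficiently checkable proofs of optimality if and only if the basic semidefinite relaxation gives the exact optimal value on all $\gamma$-stable instances. If it fails on one of them, there is no polynomial-time robust algorithm.*

*Proof.* If the relaxation is exact, solving it to accuracy $1/3$ proves optimality, because costs are integers. Otherwise, give each cost function $f$ the perturbation $\psi^\epsilon=\{e^{-tf}:1\le t\le1+\epsilon(\gamma-1)\}$. Then $(0,1)$ is a gap. Apply Theorem 3 with $\zeta'=\alpha'$. A formula is unsatisfiable exactly when $\tilde x$ has a short proof of optimality after some set of volume at most $\alpha'm$ is observed, so short proofs would give $\mathrm{NP}=\mathrm{coNP}$. A run of a robust algorithm that returns $\tilde x$ is such a proof. $\square$

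## 5 Conclusions

For regular families, and under the complexity assumptions above, a single curve separates the levels of robustness that can be verified in nearly linear time from those that have no short proofs in general. The curve describes the performance of a test made of local inequalities and one eigenvalue.

The optimality is in the worst case over a family, so stronger relaxations can still help on individual models. The constants in Theorem 2 are very large, and in practice one would solve (QC) directly as a semidefinite program. We have not treated factors with zero entries, or perturbations that couple different factors. It remains open to compute $\sigma$ for frustrated Ising models, and to show under $\mathrm P\ne\mathrm{NP}$ that gaps are always hard for tests that return no witness.

## References

[1] H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

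[2] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 63(2), 2016.

[3] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan. On quadratic programming with a ratio objective. *ICALP*, 2012.

[4] A. Billionnet and S. Elloumi. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Math. Programming*, 109, 2007.

[5] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 21(5), 2012.

[6] J. Brakensiek, V. Guruswami and S. Sandeep. SDPs and robust satisfiability of promise CSP. *STOC*, 2023.

[7] H. Chan and A. Darwiche. On the robustness of most probable explanations. *UAI*, 2006.

[8] J. De Bock, C. P. de Campos and A. Antonucci. Global sensitivity analysis for MAP inference in graphical models. *NIPS*, 2014.

[9] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 189, 2012.

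[10] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[11] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. System Sci.*, 74(3), 2008.

[14] H. Lang, D. Sontag and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. *AISTATS*, 2018.

[15] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[16] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*, 2014.

[17] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171(1), 2010.

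[18] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[19] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[20] P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.

[21] D. Steurer. Fast SDP algorithms for constraint satisfaction problems. *SODA*, 2010.

[22] L. Trevisan. Max Cut and the smallest eigenvalue. *SIAM J. Comput.*, 41(6), 2012.

[23] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1), 1994.

# Supplementary Material

## 1 Proof of Theorem 1

If (QC) holds and $x\ne\tilde x$, then $B^\epsilon(x)\le z(x)^\top(\sum_kQ_k)z(x)<0$. Likewise, a pseudo-deviation with $Y\neq0$ has value at most $\sum_k\langle Q_k,M(\mu_k)\rangle=\langle\sum_kQ_k,Y\rangle<0$.

Suppose that no certificate exists. The sums $\sum_kQ_k$ of matrices satisfying the local inequalities in (QC) form a convex set. It is nonempty, since large multiples of the identity qualify, and it misses the open cone of negative definite matrices. Separation gives a nonzero $Y\succeq0$ with $\sum_k\langle Q_k,Y_k\rangle\ge0$ for all such choices.

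For each $k$, minimizing $\langle Q_k,Y_k\rangle$ under the local inequalities is therefore a feasible and bounded linear program, and the minima have a nonnegative sum. By duality, the $k$th minimum equals $\langle\mu_k,b_k^\epsilon\rangle$ for some $\mu_k\ge0$ with $M(\mu_k)=Y_k$. This is a pseudo-deviation of nonnegative value. $\square$

## 2 Proof of Theorem 2

Choose $\epsilon'$ with $\epsilon_0<\epsilon'<\sigma(\epsilon)$, and write $a_k:=b_k^{\epsilon'}$. By (R2), there is a $\kappa\in(0,1]$ with
$$b_k^{\epsilon_0}(x)\le a_k(x)-\kappa|x|_k,\qquad b_k^{\epsilon_1}(x)\ge b_k^\epsilon(x)+\kappa|x|_k. \tag{2}$$
Theorem 1 and the definition of $\sigma$ give the following fact.

$(\ast)$ *A query over $\Gamma$ that has a pseudo-deviation of positive value at level $\epsilon'$ has a witness at level $\epsilon$.*

For a constant $C\ge H$, let $\mathcal Q_k$ be the set of symmetric matrices with entries in $[-C,C]$ that satisfy the local inequalities of (QC) for factor $k$ at level $\epsilon_0$. It contains $H$ times the identity. Define
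$$g(Y):=\sum_k\min_{Q\in\mathcal Q_k}\langle Q,Y_k\rangle .$$

**Lemma 1.** *If $C$ is a sufficiently large constant, the following holds. Given a matrix $Z$ with $h$ columns such that $Y=ZZ^\top\ne0$ and $g(Y)\ge-\frac\kappa2\operatorname{vol}(Y)$, one can find a witness at level $\epsilon_1$ with probability at least $1/4$, using $O(m(h+\log m))$ operations.*

*Proof.* Let $\|\cdot\|_1$ be the sum of the absolute values of the entries. By linear programming duality,
$$\min_{Q\in\mathcal Q_k}\langle Q,Y_k\rangle=\max_{\mu\ge0}\big(\langle\mu,b_k^{\epsilon_0}\rangle-C\|Y_k-M(\mu)\|_1\big).$$
These programs have constant size. Compute maximizers $\mu_k$ and put $e_k:=\|Y_k-M(\mu_k)\|_1$. Since $\sum_x\mu_k(x)|x|_k=\operatorname{tr}M(\mu_k)\ge\operatorname{tr}Y_k-e_k$, Eq. (2) gives
$$\sum_k\big(\langle\mu_k,a_k\rangle-(C-\kappa)e_k\big)\ge\tfrac\kappa2\operatorname{vol}(Y). \tag{3}$$

*Step 1: isolating one scale.* We apply a random shift, as in [23], to the logarithms of the numbers $p_i:=\sum_aY_{(i,a),(i,a)}$. Put $L:=8r(r+1)H/\kappa$, and cut the real line into intervals of length $L$ at a uniformly random offset. Group the variables with $p_i>0$ according to the interval that contains $\log p_i$, and call the groups *windows*.

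For a window $W$, let $x^W$ agree with $x$ on $W$ and with $\tilde x$ elsewhere. Let $\mu_k^W$ be the image of $\mu_k$ under $x\mapsto x^W$, and let $Y^W$ be $Y$ with the rows and columns outside $W$ set to zero. With $e_k^W:=\|Y_k^W-M(\mu_k^W)\|_1$, we have
$$\sum_We_k^W\le e_k,\qquad\sum_W\operatorname{vol}(Y^W)=\operatorname{vol}(Y).$$

Let $t_k:=\max_{i\in I_k}p_i$. Let $J_k$ consist of the variables of $I_k$ outside the window in which this maximum is attained, with $J_k=I_k$ if $t_k=0$. If $x$ agrees with $\tilde x$ on $J_k$, then $a_k(x)=\sum_Wa_k(x^W)$. Otherwise the two sides differ by at most $(r+1)H$, and the $\mu_k$-mass of such $x$ is at most $e_k+\sum_{j\in J_k}p_j$.

A variable $j\in I_k$ with $p_j>0$ lies in $J_k$ with probability at most $\log(t_k/p_j)/L$. Also, $p_j\log(t_k/p_j)\le t_k\le\operatorname{tr}Y_k$. By Markov's inequality, with probability at least $1/2$,
$$(r+1)H\sum_k\sum_{j\in J_k}p_j\le(r+1)H\,\frac{2r}{L}\operatorname{vol}(Y)=\tfrac\kappa4\operatorname{vol}(Y).$$
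Suppose that this happens, and that $C/2\ge1+(r+1)H$. Then (3) implies
$$\sum_W\sum_k\big(\langle\mu_k^W,a_k\rangle-\tfrac C2e_k^W\big)\ge\tfrac\kappa4\sum_W\operatorname{vol}(Y^W),$$
so the same inequality holds for some single window $W$. The algorithm performs the remaining steps on every window, and we analyse this one.

Rescale $Y^W$ and the $\mu_k^W$ so that $e^{-L}\le p_i\le1$ on $W$, and drop the superscripts. From now on, consider only the $m_W$ factors that meet $W$. With $\theta:=\kappa e^{-L}/4$,
$$\sum_k\big(\langle\mu_k,a_k\rangle-\tfrac C2e_k\big)\ge\theta m_W. \tag{4}$$
The mass of $\mu_k$ is at most $\operatorname{tr}M(\mu_k)\le r+e_k$. As $C\ge4H$, each term of (4) is at most $Hr-Ce_k/4$. Hence $\sum_ke_k\le4Hrm_W/C$.

Since $\theta$ does not depend on $C$, we may fix $\xi\in(0,1)$, independently of $C$, such that
$$H\xi\le\kappa,\qquad H\xi\big(r+2r(r+1)+4s(s+1)\big)<\theta. \tag{5}$$

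*Step 2: passing to a query with boundedly many free variables.* This step and the next adapt the variable folding of [20]. The rescaled rows of $Z$ in $W$ have norm at most $1$. Multiply them by a random $h\times d$ matrix with independent uniform entries in $\{\pm1/\sqrt d\}$. Each resulting inner product has the original one as its mean, and has variance at most $2/d$. Round the vectors to a fixed grid that moves each by at most $\xi/10$, and call the results $v_{i,a}$. Also give each variable one of $c$ colours, independently and uniformly.

Call factor $k$ *good* if all of the following hold, and *bad* otherwise:

- $e_k\le\xi$;
- $|\langle v_{i,a},v_{j,b}\rangle-Y_{(i,a),(j,b)}|\le\xi$ for all $i,j\in I_k\cap W$ and all $a,b$;
- the variables of $I_k\cap W$ have distinct colours.

The second condition holds if the errors before rounding are at most $\xi/2$. By the inequalities of Markov and Chebyshev, the expected fraction of bad factors is at most
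$$\frac{4Hr}{C\xi}+\frac{8s^2}{d\xi^2}+\frac{r^2}{c}.$$
Choose the constants $C$, $d$ and $c$ so that this is at most $\xi^2/2$. With probability at least $1/2$ there are then at most $\xi^2m_W$ bad factors, and we assume this.

Call $i\in W$ *lost* if more than $\xi\deg(i)$ of its factors are bad, and *kept* otherwise. The lost variables have volume at most $r\xi m_W$.

Form a new query from the good factors. Observe all variables except the kept ones. Merge two kept variables if they have the same candidate value, the same colour and the same vectors $(v_{i,a})_a$. The colours ensure that every factor still has distinct arguments, so this is a query over $\Gamma$. Each kept variable belongs to a good factor, so its vectors have squared norm at most $2$. The number of free variables after merging is therefore at most a constant $N$.

*Step 3: a pseudo-deviation for the new query.* For good $k$, let $\mu'_k$ be the image of $\mu_k$ when the lost variables are reset to $\tilde x$. Discarding the bad factors reduces the sum in (4) by at most $Hr\xi^2m_W$. Resetting affects at most $r\xi m_W$ good factors, each by at most $2H(r+1)$. Therefore
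$$\sum_{k\text{ good}}\langle\mu'_k,a_k\rangle\ge\big(\theta-Hr\xi-2Hr(r+1)\xi\big)m_W. \tag{6}$$

Let $G$ be the Gram matrix of the vectors of the merged variables. For good $k$, the entries of $G_k-M(\mu'_k)$ lie in $[-2\xi,2\xi]$. Add $2\xi$ to every entry of $G$, which keeps it positive semidefinite.

Consider the entries indexed by two different values of one variable. They vanish in $M(\mu'_k)$, so they now lie in $[0,4\xi]$. Set them to zero and add $4s\xi$ to the diagonal. This change is diagonally dominant, so the resulting matrix $Y'$ is positive semidefinite.

The matrix $E=Y'_k-M(\mu'_k)$ has diagonal entries in $[4s\xi,4(s+1)\xi]$. Its other entries lie in $[0,4\xi]$, and vanish when both indices belong to the same variable. Writing $\mathbf 1_u$ for the coordinate vectors,
$$E=\sum_{u<w}E_{uw}(\mathbf 1_u+\mathbf 1_w)(\mathbf 1_u+\mathbf 1_w)^\top+\sum_u\Big(E_{uu}-\sum_{w\ne u}E_{uw}\Big)\mathbf 1_u\mathbf 1_u^\top .$$
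All coefficients are nonnegative. Hence $E=M(\lambda_k)$ for a nonnegative measure $\lambda_k$ on instantiations that change one or two variables. Its mass is at most $\operatorname{tr}E\le4s(s+1)\xi$. So $Y'$ and the measures $\mu'_k+\lambda_k$ form a pseudo-deviation of the new query. By (5) and (6), its value at level $\epsilon'$ is positive.

*Step 4: the witness.* By $(\ast)$, the new query has a witness at level $\epsilon$, which we find among its at most $q^N$ instantiations. Copy it to the kept variables and use $\tilde x$ elsewhere. This gives an instantiation $x\ne\tilde x$ of the original query.

The good factors have a nonnegative total contribution to $B^\epsilon(x)$, and the factors that miss $W$ contribute zero. The support of $x$ contains only kept variables, so it meets at most $\xi\operatorname{vol}(x)$ bad factors. By (2) and (5),
$$B^{\epsilon_1}(x)\ge B^\epsilon(x)+\kappa\operatorname{vol}(x)\ge(\kappa-H\xi)\operatorname{vol}(x)\ge0 .$$
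The bound on the running time follows from $\sum_Wm_W\le rm$. $\square$

We now prove the theorem by matrix multiplicative weights, as in [2, 21]. We use the following regret bound [2]. Let $A_1,\dots,A_T$ be symmetric $n'\times n'$ matrices of norm at most $1$, and let $0<\eta\le1$. Put $S_t:=\sum_{t'<t}A_{t'}$ and $P_t:=e^{\eta S_t}/\operatorname{tr}e^{\eta S_t}$. Then
$$\lambda_{\max}\Big(\sum_tA_t\Big)\le\sum_t\langle P_t,A_t\rangle+\eta T+\frac{\log n'}{\eta}. \tag{7}$$

Here $n'\le sm$ is the number of pairs $(i,a)$. Let $\Lambda$ be the diagonal matrix with entry $\deg(i)$ at $(i,a)$, so that $\operatorname{vol}(Y)=\langle\Lambda,Y\rangle$. Put $\eta:=\kappa/(12sC)$ and $T:=\lceil\eta^{-2}\log(n'+1)\rceil$.

In round $t$, the matrix $Y_t:=\Lambda^{-1/2}P_t\Lambda^{-1/2}$ has volume $1$. We compute a matrix $Z$ with $O(\log m)$ columns such that $\hat Y:=ZZ^\top$ has volume $1$ and, with high probability,
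$$|\hat Y_{uw}-(Y_t)_{uw}|\le\frac{\kappa}{8sC}\big((Y_t)_{uu}+(Y_t)_{ww}\big)\quad\text{for all }u,w. \tag{8}$$
To do so, multiply $\Lambda^{-1/2}e^{\eta S_t/2}$ by a random matrix with $O(\log m)$ columns and normalize. The Johnson–Lindenstrauss lemma [10], applied to sums and differences of rows, gives (8) with any prescribed constant. Since $\|\eta S_t\|=O(\log m)$, every row has norm at least $m^{-O(1)}$, so the exponential may be replaced by a Taylor polynomial of degree $O(\log m)$. The matrix $S_t$ will have $O(m)$ nonzero entries, so a round costs $O(m\log^2m)$ operations.

If $g(\hat Y)\ge-\kappa/2$, we apply Lemma 1 $O(\log m)$ times and obtain a witness with high probability.

Otherwise, let $Q_k^t$ be minimizers in the definition of $g(\hat Y)$, and put
$$A_t:=\frac1{sC}\Lambda^{-1/2}\Big(\sum_kQ_k^t\Big)\Lambda^{-1/2}.$$
Each $Q_k^t$ has norm at most $sC$, so $\|A_t\|\le1$. By (8), $\sum_k\langle Q_k^t,(Y_t)_k\rangle\le g(\hat Y)+\kappa/4\le-\kappa/4$. This says that $\langle P_t,A_t\rangle\le-3\eta$.

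If all $T$ rounds end in this way, (7) gives $\lambda_{\max}(\sum_tA_t)\le-\eta T<0$. The averages $\frac1T\sum_tQ_k^t$ then form a quadratic certificate at level $\epsilon_0$. $\square$

## 3 Proof of Theorem 3

Fix a query $\mathcal M_0$ that exhibits the gap, with $n_0$ free variables and $m_0$ factors. Let $H\ge1$ bound the absolute values of its tables at levels $\epsilon_0$ and $\epsilon$. It is finite and robust, so there is a $\kappa\in(0,1]$ such that
$$B^\epsilon(x)+\kappa\operatorname{vol}(x)\le0\quad\text{for every instantiation $x$ of }\mathcal M_0. \tag{9}$$

We first obtain a statement with an additive error. The construction is Raghavendra's [19], with the decoding of [12]; see [6] for its use with two objectives. We give the proof because the reduction must also preserve candidate values and observations.

**Lemma 2.** *Assume (UG). There is a rational $\alpha>0$ such that, for every $\zeta>0$, 3SAT reduces in polynomial time to queries built from the factors of $\mathcal M_0$ as follows. For satisfiable formulas, some $x$ has $B^{\epsilon_0}(x)\ge\alpha m$. For unsatisfiable formulas, every $x$ has $B^\epsilon(x)+\kappa\operatorname{vol}(x)\le\zeta m$.*

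We recall some notions for a function $f$ on a finite product probability space $(\Omega,\nu)^R$. The operator $T_\rho$ averages $f$ over resampling each coordinate independently with probability $1-\rho$. The influence $\operatorname{Inf}_jf$ is the expected variance of $f$ over coordinate $j$, given the others. It is convex in $f$. For $f$ with values in $[0,1]$, one has $\sum_j\operatorname{Inf}_jT_\rho f\le1/(1-\rho)$.

**Invariance principle** ([17], in the Lipschitz form of [9, Section 3]). *Fix a finite space $(\Omega,\nu)$ with full support, $\rho\in(0,1)$, a Lipschitz function $\Psi:\mathbb R^l\to\mathbb R$ and $\zeta>0$. There is a $\tau>0$ with the following property, for every $R$. Let $f_1,\dots,f_l:\Omega^R\to[0,1]$, and suppose that all influences of $T_\rho f_1,\dots,T_\rho f_l$ are at most $\tau$. Write the latter as polynomials in mean-zero functions of single coordinates, with each monomial using each coordinate at most once. Replacing those functions by centred jointly Gaussian variables with the same covariances changes $\mathbb E\,\Psi(T_\rho f_1,\dots,T_\rho f_l)$ by at most $\zeta/2$.*

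*Proof of Lemma 2.* *Local mass functions.* Take a pseudo-deviation of $\mathcal M_0$ with positive value at level $\epsilon_0$. Add a small multiple of the pseudo-deviation induced by the counting measure on all instantiations. The value stays positive, while now $Y\succ0$ and every $\mu_k$ is positive away from $\tilde x$. These are open conditions in a linear space defined over the rationals, so we may take $Y$ and the $\mu_k$ to be rational.

Let $y$ be the diagonal of $Y$. Choose a rational $t>0$ so small that each $t\mu_k$ has mass below $1$ and $\Sigma:=tY-t^2yy^\top\succ0$. Complete $t\mu_k$ to a probability mass function $\nu_k$ by putting the remaining mass at $\tilde x$. The $\nu_k$ have full support and consistent single-variable marginals $\nu^{(i)}$. The covariance matrix of $z_k$ under $\nu_k$ is $\Sigma_k$.

Choose a rational $\alpha>0$ with $\frac1{m_0}\sum_k\mathbb E_{\nu_k}b_k^{\epsilon_0}\ge2\alpha$, and a rational $\rho\in(0,1)$ with $2Hr(1-\rho)\le\alpha/2$.

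*The query.* Take a unique game from (UG), with $\delta$ to be chosen below. The new query keeps the observed variables of $\mathcal M_0$. It has a free variable $(v,i,\omega)$, with candidate value $\tilde x_i$, for each non-isolated $v\in V$, each $i\in[n_0]$ and each $\omega\in D^R$. A random factor is generated as follows.

1. Choose $k\in[m_0]$ and $u\in U$ uniformly. For each $i\in I_k$, choose independently a uniform edge $e_i=(u,v_i)$ at $u$.
2. Draw $\omega^1,\dots,\omega^R$ independently from $\nu_k$. This gives a string $\omega_i\in D^R$ for each $i\in I_k$.
3. Independently for all $i$ and $j$, resample $\omega_i^j$ from $\nu^{(i)}$ with probability $1-\rho$.
4. Apply the $k$th perturbed factor of $\mathcal M_0$, with each free argument $i$ replaced by $(v_i,i,\omega_i\circ\pi_{e_i})$. Here $(\omega\circ\pi)^j:=\omega^{\pi(j)}$.

The arguments are distinct, because their indices $i$ differ. The probabilities have a common denominator $m$ that is polynomial in the size of the game. We list each outcome $m$ times its probability, so that averages over the factors are expectations in this experiment.

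*Satisfiable formulas.* Let $\ell$ satisfy a fraction $1-\delta$ of the edges, and put $x(v,i,\omega):=\omega^{\ell(v)}$. Except with probability $r\delta+r(1-\rho)$, all the chosen edges are satisfied and coordinate $\ell(u)$ is never resampled. The factor is then evaluated at the draw $\omega^{\ell(u)}$ of step 2, which has law $\nu_k$. Therefore
$$B^{\epsilon_0}(x)/m\ge2\alpha-2Hr(\delta+1-\rho)\ge\alpha$$
as soon as $2Hr\delta\le\alpha/2$.

*Unsatisfiable formulas.* Fix any $x$, and define functions on $(D,\nu^{(i)})^R$ by
$$h_{v,i,a}(\omega):=\mathbf 1[x(v,i,\omega)=a],\qquad f_{u,i,a}(\omega):=\mathbb E_{e=(u,v)}\,h_{v,i,a}(\omega\circ\pi_e).$$
The vector $f_{u,i}=(f_{u,i,a})_{a\in D}$ takes values in the simplex of mass functions on $D$. Let $c_k:=b_k^\epsilon+\kappa|\cdot|_k$, and let $\bar c_k$ be its expectation for independent arguments with given mass functions.

Given $k$, $u$ and the draws of step 2, the values of the arguments are independent, with laws $T_\rho f_{u,i}(\omega_i)$. Thus
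$$\frac{B^\epsilon(x)+\kappa\operatorname{vol}(x)}m=\mathbb E_u\Big[\frac1{m_0}\sum_k\mathbb E_{\omega\sim\nu_k^R}\,\bar c_k\big((T_\rho f_{u,i}(\omega_i))_{i\in I_k}\big)\Big]. \tag{10}$$

Extend $\bar c_k$ to a Lipschitz function by projecting each argument onto the simplex. Take $\tau$ small enough for the invariance principle to apply to each of these $m_0$ functions, on the space $(D^{I_k},\nu_k)$. For a function of $\omega_i$ alone, $T_\rho$ and the influences are the same on that space as on $(D,\nu^{(i)})$. Call $u$ *influential* if $\operatorname{Inf}_jT_\rho f_{u,i,a}>\tau$ for some $i$, $a$ and $j$.

Suppose that $u$ is not influential. Expand $T_\rho f_{u,i}$ in the centred indicators $\mathbf 1[\omega_i^j=a]-\nu^{(i)}(a)$, for $a\ne\tilde x_i$. The expansion does not depend on $k$. Replace the indicators by the entries of $R$ independent Gaussian vectors with covariance $\Sigma$. This one substitution has the right covariances for every $k$.

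After projection, each Gaussian outcome defines a product distribution on the instantiations of $\mathcal M_0$. By (9), the sum of the $\bar c_k$ is nonpositive for every outcome. The bracket in (10) is therefore at most $\zeta/2$.

For influential $u$ the bracket is at most $H+r$, so it remains to bound the fraction $\iota$ of such vertices. Give each $v$ the list of all coordinates $j$ such that $\operatorname{Inf}_jT_\rho h_{v,i,a}\ge\tau/2$ for some $i$ and $a$. The list has at most $2n_0q/(\tau(1-\rho))$ entries. Label $v$ by a uniform member of its list, or arbitrarily if the list is empty. Label each influential $u$ by a coordinate $j$ that makes it influential, and the other vertices of $U$ arbitrarily.

By convexity of influences, $\pi_e^{-1}(j)$ is in the list of $v$ for at least a fraction $\tau/2$ of the edges $e=(u,v)$ at an influential $u$. The expected fraction of satisfied edges is thus at least $\iota\,\tau^2(1-\rho)/(4n_0q)$, and it cannot exceed $\delta$. Since $\tau$ does not depend on $R$, we can choose $\delta$ so small that $(H+r)\iota\le\zeta/2$. Then (10) is at most $\zeta$. $\square$

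Lemma 2 does not make the query robust when the formula is unsatisfiable, because small witnesses may remain. We finish by showing that they are confined to a small part of it.

Let the formula be unsatisfiable. Let $x^1,\dots,x^T$ have pairwise disjoint supports of total volume $w$, and suppose that
$$B^\epsilon(x^j)\ge-\tfrac\kappa2\operatorname{vol}(x^j)\quad\text{for all }j. \tag{11}$$
Witnesses satisfy (11). Combining all of them could give a poor instantiation, since they may interact through shared factors. We therefore select each independently with a small probability $t$. Let $x$ agree with each selected $x^j$ on its support, and with $\tilde x$ elsewhere.

For a factor $k$, the difference
$$b_k^\epsilon(x)-\sum_{j\text{ selected}}b_k^\epsilon(x^j)$$
vanishes unless two of the at most $r$ supports that meet $I_k$ are selected. This has probability at most $r^2t^2/2$, and the difference is then at most $(r+1)H$ in absolute value. At most $w$ factors meet any of the supports. With $K:=r^2(r+1)H$, Lemma 2 and (11) give
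$$\zeta m\ge\mathbb E\big[B^\epsilon(x)+\kappa\operatorname{vol}(x)\big]\ge\tfrac12(\kappa t-Kt^2)\,w .$$
For $t=\kappa/(2K)$ this yields $w\le8K\zeta m/\kappa^2$. We take $\zeta:=\kappa^2\zeta'/(8K)$. Observing the union of the supports of a maximal collection of disjoint witnesses leaves no witness, which completes part 2.

Now let the formula be satisfiable, take $x$ from Lemma 2, and put $\alpha':=\alpha/(4H)$. Resetting $x$ to $\tilde x$ on a set of volume at most $\alpha'm$ changes at most $\alpha'm$ terms of $B^{\epsilon_0}(x)$, each by at most $2H$. The sum remains at least $\alpha m/2>0$, which proves part 1. $\square$

## 4 Proof of Theorem 4

Let $\Gamma$ be regular and choose $\epsilon'$ with $\sigma(\epsilon)<\epsilon'<\epsilon_0$. Some query is robust at level $\epsilon$ and has no quadratic certificate at level $\epsilon'$. By Theorem 1, it has a pseudo-deviation with $Y\ne0$ and nonnegative value at level $\epsilon'$. By (R2), the value at level $\epsilon_0$ is at least $\kappa\operatorname{vol}(Y)>0$. So $(\epsilon_0,\epsilon)$ is a gap.

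For the two hardness statements, apply Theorem 3 with $\zeta'=\alpha'$.

Suppose that a set $\mathcal L\in\mathrm{NP}$ as in part 1 exists. A formula is then unsatisfiable if and only if observing some set of volume at most $\alpha'm$ puts its query in $\mathcal L$. The set and the proof of membership can be guessed. So unsatisfiability is in $\mathrm{NP}$, and $\mathrm{NP}=\mathrm{coNP}$.

Suppose that an algorithm as in part 2 exists. We remove partial solutions one at a time, in the manner of [22]. Run the algorithm, observe the support of the returned witness, and repeat until it declares robustness. The returned instantiations are witnesses of the original query and have disjoint supports. Their total volume is at most $\alpha'm$ if the formula is unsatisfiable, and exceeds $\alpha'm$ if it is satisfiable. This decides 3SAT.

If the algorithm is randomized, repeat each call $O(\log m)$ times. Check the returned instantiations with fixed rational approximations of the finitely many tables, accurate enough to accept all witnesses and only instantiations $x\ne\tilde x$ that satisfy (11). Continue with an accepted instantiation, and stop if there is none. The volume bound was proved under (11), so this decides 3SAT with bounded error. $\square$

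## 5 Proof of Theorem 5

For relative perturbations, $b_k^\epsilon(x)=b_k^0(x)+\epsilon\,\mathbf 1[|x|_k>0]$. Moreover,
$$\mathbf 1[|x|_k>0]\le|x|_k\le r\,\mathbf 1[|x|_k>0]. \tag{12}$$

*Certificates at level $\epsilon/r$.* Consider a query that is robust at level $\epsilon$, and a pseudo-deviation with $Y\ne0$. Scale it down and add mass at $\tilde x$, to obtain probability mass functions $\nu_k$ with consistent marginals $\nu^{(i)}$. Draw $t$ uniformly from $[0,1]$ and put $x_i:=\mathbf 1[t<\nu^{(i)}(1)]$.

Among all distributions with these marginals, this one maximizes the expectation of every supermodular function [15]. The expectation of $|\cdot|_k$ depends only on the marginals. By (12), the value at level $\epsilon/r$ is therefore at most
$$\mathbb E\big[B^0(x)+\tfrac\epsilon r\operatorname{vol}(x)\big]\le\mathbb E\,B^\epsilon(x)<0 .$$
The last inequality is strict because $x\ne\tilde x$ with positive probability. Theorem 1 gives $\sigma(\epsilon)\ge\epsilon/r$.

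*Gaps above $\epsilon/r$.* Let $\epsilon/r<\epsilon_0\le\epsilon$. Take variables $X_0,\dots,X_{(r-1)N}$, the candidate $\tilde x=0$, and the following $m=K+(r-1)N+1$ factors, where $J:=\epsilon m+1$:

- one factor with logarithm $-Jx_0$;
- for each consecutive pair, a factor with logarithm $-J\,\mathbf 1[x_i\ne x_{i+1}]$;
- $K$ copies of the constant factor on $(X_0,X_N,\dots,X_{(r-1)N})$.

Every $x\ne0$ has $B^\epsilon(x)\le-J+\epsilon m<0$, so the query is robust at level $\epsilon$.

Assign orthonormal vectors to $X_0,X_N,\dots,X_{(r-1)N}$. Interpolate along the path by rotations through the angle $\varphi=\pi/(2N)$, and let $Y$ be the Gram matrix. Define the local measures as follows:

- the unary factor has mass $1$ at $x_0=1$;
- each path factor has mass $\cos\varphi$ at $11$, and mass $1-\cos\varphi$ at each of $01$ and $10$;
- each constant factor has mass $1$ at each of its $r$ instantiations with a single $1$.

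This is a pseudo-deviation. Since $2(1-\cos\varphi)\le\varphi^2$, its value at level $\epsilon_0$ is at least
$$\epsilon_0rK-(\epsilon m+1)\Big(1+\frac{r\pi^2}{4N}\Big).$$
This is positive if first $N$ and then $K$ is large enough. Hence $(\epsilon_0,\epsilon)$ is a gap, and Theorem 1 gives $\sigma(\epsilon)=\epsilon/r$.

*Approximation.* Let $\tilde x$ be a MAP instantiation, and let $\lambda^*$ be the minimum of $-B^0(x)/\operatorname{vol}(x)$ over $x\ne\tilde x$. Since $\operatorname{vol}$ is modular, one submodular minimization decides whether $-B^0-\lambda\operatorname{vol}$ is nonnegative, that is, whether $\lambda\le\lambda^*$. The number $\lambda^*$ is rational with polynomially many bits, so bisection and rational reconstruction find it in polynomial time. By (12), $\min\{1,\lambda^*\}\le\epsilon^*\le r\min\{1,\lambda^*\}$.

*Hardness.* Take $\epsilon=1$ and $1/r<\epsilon_0<1$, and apply Lemma 2 to the gap above with $\zeta=\alpha/4$. Repeat all factors equally often, until the number $n$ of variables satisfies $n+1<\alpha m/4$. The conclusions of the lemma are unaffected.

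Keeping this value of $m$, add a variable $X_*$ with candidate value $0$. Add also $n+1$ attractive factors, with logarithms
$$-\tfrac{\alpha m}2\,x_*\qquad\text{and}\qquad-\tfrac{\alpha m}2\,x_i(1-x_*),\quad i=1,\dots,n.$$
Every nonzero instantiation loses at least $\alpha m/2$ in these factors. All log-factors are nonpositive and vanish at $0$, so $0$ is the unique MAP instantiation.

If the formula is unsatisfiable, every $x\ne0$ has
$$B^1(x)\le\alpha m/4+(n+1)-\alpha m/2<0,$$
so $\epsilon^*=1$. If it is satisfiable, extend the instantiation from Lemma 2 by $x_*=1$. Then $B^{\epsilon_0}(x)\ge\alpha m/2>0$, so $\epsilon^*\le\epsilon_0$. Since $\epsilon_0$ can be arbitrarily close to $1/r$, approximation within any constant factor below $r$ is NP-hard. $\square$
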